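\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{An Approximation Scheme for Conductance in Minor-Free Digraphs:
Submodular Transformation, Residual Flow and Pinned Dinkelbach Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative algorithms for digraph conductance offer local optimality, while relaxations lose a square root or a factor that grows with the network. We prove that conductance can be approximated within a factor $1+\eps$ on every weighted digraph whose underlying graph has no $K_h$ minor, in randomized time $2^{h^{O(1)}/\eps^4}$ times a fixed polynomial. The same holds for conductance under an arbitrary submodular transformation with a minor-free interaction graph, for directed hypergraphs of unbounded rank with a minor-free incidence graph, and for directed vertex expansion. The algorithm is a Dinkelbach iteration whose subproblem is relaxed to a convex program. If the relaxed solution cannot be rounded, its residual digraph carries a flow whose paths often cross. Pinning a random segment of one path to a random side of the cut then preserves the optimum with probability at least $1/4$ and raises a bounded potential.
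\end{abstract}

\section{Introduction}

A cluster in a directed network is a set that few arcs leave, or that few arcs enter. Digraph conductance measures how pronounced the best such cluster is. For a digraph $G=(V,A)$ with nonnegative arc weights, let $\cut^+(S)$ and $\cut^-(S)$ be the weights leaving and entering $S\subseteq V$. Let $d_v$ be the total weight at $v$, and put $\vol(S)=\sum_{v\in S}d_v$ and $\bar S=V\setminus S$. Following Yoshida \cite{Y16}, set
\begin{equation}\label{eq:phi}
\varphi_D(S)=\frac{\min\{\cut^+(S),\cut^-(S)\}}{\min\{\vol(S),\vol(\bar S)\}},
\qquad \varphi_D(G)=\min_S\varphi_D(S).
\end{equation}
Throughout, a ratio with denominator zero is $+\infty$.

Shao, Yang and Ye \cite{SYY} used the Lov\'asz extension to write \eqref{eq:phi}, and more generally conductance under a submodular transformation, as a continuous fractional program. They applied Dinkelbach's iteration \cite{D} to the digraph case. The exact iteration converges globally, but its subproblem is NP-hard. Their DSI algorithm linearizes the subproblem, and its guarantee is local. We ask when the subproblem can be solved in polynomial time with enough accuracy to keep the global guarantee.

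Some restriction is needed. Under the small-set expansion hypothesis, conductance has no constant-factor approximation even in undirected graphs \cite{RST}. For general digraphs one can achieve the factor $O(\sqrt{\log n})$, where $n=|V|$ \cite{ACMM}, or conductance $O(\sqrt{\varphi_D\log(1/\varphi_D)})$ \cite{LTW}. The factor $O(\sqrt{\log n})$ extends to polymatroidal cut functions \cite{COT}. For general submodular transformations there are Cheeger-type bounds \cite{Y19}, but a single submodular term of large arity, given by a value oracle, already forces a polynomial loss \cite{SF}.

More is known under topological restrictions. Edge expansion with polynomially bounded weights can be computed exactly in undirected graphs of bounded genus \cite{PP,P}, and undirected planar bisection has a bicriteria approximation scheme \cite{FKM}. These algorithms work with cycles in the dual graph. In undirected graphs with an excluded minor, constant factors are known for edge cuts \cite{KPR,CF} and vertex cuts \cite{FHL}. For digraphs, constant uniform flow-cut gaps were proved for series-parallel graphs and bounded pathwidth \cite{SSS}. We know of no published approximation scheme for minor-free digraphs.

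Call a \emph{scheme} a randomized algorithm that, given $h\ge3$, $\eps\in(0,1]$ and an instance of binary length $N$, runs in time
\begin{equation}\label{eq:time}
2^{h^{O(1)}/\eps^4}\,N^{O(1)}
\end{equation}
and with probability at least $2/3$ returns a set whose value is at most $1+\eps$ times the minimum. The constants hidden in \eqref{eq:time} are absolute.

\begin{theorem}\label{thm:intro}
Each of the following problems has a scheme, with arbitrary nonnegative vertex weights allowed in the volume:
\begin{enumerate}
\item conductance of a weighted digraph whose underlying graph has no $K_h$ minor;
\item conductance under a submodular transformation whose interaction graph has no $K_h$ minor;
\item conductance of a weighted directed hypergraph whose incidence graph has no $K_h$ minor;
\item vertex expansion of a digraph whose underlying graph has no $K_h$ minor.
\end{enumerate}
\end{theorem}

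Symmetrization does not preserve this accuracy. The weight entering an optimal set can exceed the weight leaving it by an arbitrary factor, so an error that is small for the undirected cut can dominate the objective. Nor can one simply replace submodular terms by digraph gadgets: some submodular functions of four variables have no such representation \cite{ZCJ}.

We therefore minimize the submodular function exactly, with the balance term moved into a Lagrangian, and approximate only its \emph{excess over the minimum} by a digraph. A constant-factor error in the excess is harmless. If this residual digraph has sparse cuts, they round the relaxed solution. If not, it carries a concurrent flow, and the excluded minor forces a typical flow path to meet a constant fraction of the others. We guess the side of the optimal cut on which a segment of that path lies. The paths that meet the segment then certify a definite gain in a Lagrangian bound, so the number of guesses does not depend on $N$.

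Several ingredients come from earlier work. The comparison of a submodular function with a digraph is due to Devanur et al.\ \cite{DDSSS}. The crossing argument follows Biswal, Lee and Rao \cite{BLR}. Our flow lemma combines the duality of Leighton and Rao \cite{LR}, the separator argument of Alon, Seymour and Thomas \cite{AST}, and layering by short directed paths as in Thorup \cite{T}; it is close in spirit to Lee's separators for intersection graphs \cite{L}. Making random choices that an unknown optimal cut survives goes back to Karger \cite{K}. The new part is the pinning iteration and its convergence proof.

Section \ref{sec:frame} states a general theorem, collects three tools, and derives Theorem \ref{thm:intro}. Section \ref{sec:alg} gives the algorithm and proves the general theorem. Section \ref{sec:end} concludes. The flow lemma is proved in the Appendix.

\section{A General Framework for Minor-Free Cut Functions}\label{sec:frame}

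We first define a class of instances that contains all four problems. We then relate submodular functions to flows, and finally check the applications.

\subsection{Submodular Transformations and Structure Graphs}

A set function $f$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$.

\begin{definition}[\cite{Y19}]
A \emph{submodular transformation} on $V$ is a family $F=(F_e)_{e\in E}$ of nonnegative submodular functions with $F_e(\emptyset)=F_e(V)=0$. Each term $F_e(S)$ depends only on $S\cap V_e$, for a given \emph{support} $V_e$. The \emph{interaction graph} joins two vertices when they share a support. For $f=\sum_eF_e$ and vertex weights $d_v\ge0$, the \emph{conductance} is
\begin{equation}\label{eq:phiF}
\varphi_F=\min_S\frac{\min\{f(S),f(\bar S)\}}{\min\{\vol(S),\vol(\bar S)\}}
=\min_S\frac{f(S)}{\min\{\vol(S),\vol(\bar S)\}}.
\end{equation}
\end{definition}

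The two minima agree because the denominator is invariant under complementation. It suffices to approximate the second. We assume that all data are rational and that at least two vertices have positive weight.

The next notion is needed only for items 3 and 4 of Theorem \ref{thm:intro}.

\begin{definition}
A \emph{gate} is a pair $g=(g^-,g^+)$ of vertices such that one term of $F$ is the cut function of an arc $g^-\to g^+$ of weight $w_g$, and
\[
f(\{g^-\})=f(V\setminus\{g^+\})=w_g,\qquad d_{g^-}=0.
\]
An instance comes with a possibly empty family of disjoint gates. Its \emph{structure graph} $H$ is the interaction graph with these gates contracted. We call the vertices of $H$ \emph{nodes}.
\end{definition}

\begin{theorem}\label{thm:main}
Conductance under submodular transformations whose structure graph has no $K_h$ minor has a scheme. It can also be approximated within $1+\eps$ deterministically in time $N^{h^{O(1)}/\eps^4}$.
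\end{theorem}

Each support maps onto a clique of $H$, so it has fewer than $2h$ vertices. We may therefore assume that the terms are given as tables.

Call $S$ \emph{closed} if $g^+\in S$ implies $g^-\in S$ for every gate. Submodularity gives, for every $S$,
\begin{equation}\label{eq:gate}
f(S\cup\{g^-\})\le f(S)+w_g,\qquad f(S\setminus\{g^+\})\le f(S)+w_g .
\end{equation}
The terms other than the arc of $g$ vanish at $\{g^-\}$, so adding $g^-$ to a set never increases them. Consequently, closing a set by adding the missing vertices $g^-$ keeps its volume and does not increase $f$.

\subsection{Residual Digraphs and Crossing Flows}

For arc capacities $\kappa$, let $\kappa^+(U)$ be the capacity leaving $U$. The \emph{base polytope} of a submodular function $R$ on $W$ with $R(\emptyset)=0$ consists of the vectors $y$ with $y(U)\le R(U)$ for all $U$ and $y(W)=R(W)$. We use three standard facts \cite{F}. Submodular functions can be minimized in polynomial time. Their minimizers are closed under union and intersection. The base polytope of a sum is the Minkowski sum of the base polytopes.

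\begin{lemma}\label{lem:digraph}
Let $R=\sum_eG_e$ be a sum of submodular functions on $W$, each vanishing at $\emptyset$ and tabulated on a support $W_e$ of size at most $2h$. Suppose that $R\ge0$ and $R(W)=0$. In polynomial time one can find capacities $\kappa$, on arcs whose ends share a support, such that
\begin{equation}\label{eq:compare}
R(U)\le\kappa^+(U)\le h^2R(U)\qquad\text{for all }U\subseteq W.
\end{equation}
\end{lemma}

\begin{proof}
The zero vector is a base of $R$. A linear program therefore finds bases $y_e$ of $G_e$ with $\sum_ey_e=0$. The functions $R_e=G_e-y_e$ are nonnegative and submodular, vanish at $\emptyset$ and $W_e$, and sum to $R$.

For distinct $u,v\in W_e$, let $U^e_{uv}\subseteq W_e$ minimize $R_e$ among the sets containing $u$ but not $v$. Put $\kappa_{uv}=\sum_{e:\,u,v\in W_e}R_e(U^e_{uv})$. At most $h^2$ pairs in $W_e$ have $u\in U$ and $v\notin U$, and each has $R_e(U^e_{uv})\le R_e(U)$. This proves the upper bound.

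If $U\cap W_e$ is empty or equals $W_e$, then $R_e(U)=0$. Otherwise
\[
U\cap W_e=\bigcup_{u\in W_e\cap U}\ \bigcap_{v\in W_e\setminus U}U^e_{uv}.
\]
A nonnegative submodular function is subadditive under both union and intersection. Applying this to $R_e$ and summing over $e$ proves the lower bound.
\end{proof}

\begin{definition}
A capacitated digraph $D$ \emph{lies over} $H$ if its vertices are mapped to nodes of $H$ so that the ends of every arc have equal or adjacent images, and any two distinct vertices with the same image are joined, in at least one direction, by an arc of infinite capacity. We write $\hat P$ for the image of a walk $P$.

Let $\pi$ be a probability measure on the vertices of $D$. A \emph{$\tau$-flow for $\pi$} is a random simple directed path, possibly a single vertex, whose first and last vertices are independent with law $\pi$, and which uses each arc $a$ with probability at most $\kappa_a/\tau$.
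\end{definition}

\begin{lemma}[Flow or cut]\label{lem:flow}
There is $\Gamma=h^{O(1)}$, $\Gamma\geq 1$, with the following property. Let $D$ lie over a graph with no $K_h$ minor, and let $\pi$ and $\tau>0$ be given. In polynomial time one can find either a $\tau$-flow for $\pi$ supported on polynomially many paths, or a set $U$ with
\begin{equation}\label{eq:sparse}
\kappa^+(U)<\Gamma\tau\min\{\pi(U),1-\pi(U)\}.
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app}.

\begin{lemma}[Crossing]\label{lem:cross}
Let $P,P'$ be independent copies of a $\tau$-flow in a digraph lying over a graph with no $K_h$ minor. Then $\Pr[\hat P\cap\hat P'\ne\emptyset]\ge2/h^4$.
\end{lemma}

\begin{proof}
Draw vertices $a_i$ and $b_{ij}=b_{ji}$, for distinct $i,j\le h$, independently from $\pi$. For each ordered pair $i\ne j$, independently draw $P_{ij}$ from the flow conditioned to run from $a_i$ to $b_{ij}$. If $k\ne i$ and $(k,l)\ne(j,i)$, then $P_{ij}$ and $P_{kl}$ are independent copies of $P$. There are fewer than $h^4/2$ such unordered pairs. If the lemma failed, all these pairs would have disjoint images in some outcome.

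In that outcome, for $i<j$, truncate $\hat P_{ji}$ just before its first node on $\hat P_{ij}$. Such a node exists because the walks end together. It is not the first node of $\hat P_{ji}$, since that node also lies on $\hat P_{jl}$ for $l\ne i,j$. After truncation, the $h$ sets $\bigcup_{j\neq i}\hat P_{ij}$ are connected, disjoint and pairwise adjacent. They form a $K_h$ minor.
\end{proof}

\subsection{Applications}

We now deduce Theorem \ref{thm:intro} from Theorem \ref{thm:main}.

\paragraph{Directed and Submodular Conductance}
Item 2 is the case without gates. Item 1 follows by taking one term for each arc, so that $f=\cut^+$.

\paragraph{Hypergraph Conductance}
A hyperarc $e$ with tail set $X_e$, head set $Y_e$ and weight $w_e$ contributes $w_e$ to $f(S)$ when $S$ meets $X_e$ and does not contain $Y_e$. Undirected hyperedges have $X_e=Y_e$. As in Lawler's reduction \cite{La}, replace $e$ by two vertices $e^-,e^+$ of volume zero and the arcs
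\[
u\to e^-\ \ (u\in X_e),\qquad e^-\to e^+,\qquad e^+\to v\ \ (v\in Y_e),
\]
all of weight $w_e$. Minimizing over the sides of $e^-$ and $e^+$ recovers the original cost. Hence the minimum ratio is unchanged, and deleting the new vertices from a set does not increase its ratio. Each $(e^-,e^+)$ is a gate, and the structure graph is the incidence graph. This proves item 3.

\paragraph{Vertex Expansion}
Directed vertex expansion, as defined in \cite{LTW}, is \eqref{eq:phiF} with $f(S)$ equal to the volume of the out-neighbors of $S$ outside $S$. For each $v$, introduce a vertex $v'$ of volume zero and an arc $v'\to v$ of weight $d_v$. Replace each original arc $u\to v$ by an arc $u\to v'$ of weight $d_v$. Minimizing over the sides of the new vertices again recovers $f$. The pairs $(v',v)$ are gates, and contracting them gives the original underlying graph. This proves item 4.

\section{A Pinned Iterative Algorithm}\label{sec:alg}

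Put $\mu(S)=\vol(S)/\vol(V)$, $m(S)=\min\{\mu(S),1-\mu(S)\}$ and $r(S)=f(S)/m(S)$. Dinkelbach's subproblem at a parameter $t>0$ is to minimize $f(S)-t\,m(S)$. Since $m(S)=\frac12-|\mu(S)-\frac12|$, after dividing $f$ by $t$ this is the case $b=\frac12$ of
\begin{equation}\label{eq:sub}
\min_{S\subseteq V}\Phi(S),\qquad \Phi(S)=f(S)+|\mu(S)-b|,\qquad b\in[0,1].
\end{equation}
For an accuracy $\delta\in(0,1)$, set
\begin{equation}\label{eq:par}
\tau=\frac{\delta^2}{\Gamma},\qquad \beta=\frac{\tau}{16h^6},\qquad
\gamma=\frac{\beta\tau}{h^2},\qquad
K=\Bigl\lfloor\frac3\gamma\Bigr\rfloor+1\le\frac{h^{O(1)}}{\delta^4}.
\end{equation}

\begin{theorem}\label{thm:sub}
Suppose that the structure graph has no $K_h$ minor. Algorithm \ref{alg} runs for at most $K$ rounds of polynomial time. With probability at least $4^{-K}$, it returns either an exact minimizer of $\Phi$ or a set $S$ with
\begin{equation}\label{eq:guar}
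\Phi(S)\le\min\Phi+3\delta\qquad\text{and}\qquad|\mu(S)-b|\le\delta .
\end{equation}
\end{theorem}

An error occurs only when the output has measure close to $b$. This turns the additive guarantee into a multiplicative one, however small the optimal set is.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start from any set with finite ratio $r^1$. At step $k$, stop if $r^k=0$. Otherwise put $t=r^k/(1+\eps)$, and run Algorithm \ref{alg} repeatedly on $f/t$ with $b=\frac12$ and $\delta=\eps/16$. Let $r^{k+1}$ be the least ratio found. Continue if $r^{k+1}\le(1-\eps/4)r^k$, and otherwise return the set of ratio $r^k$.

Suppose that $r^k>(1+\eps)\min r$. Here $\Phi=\frac12+(f-t\,m)/t$, so $\min\Phi<\frac12$. An exact minimizer therefore has $r(S)<t$. A set satisfying \eqref{eq:guar} has $f(S)\le t(m(S)+3\delta)$ and $m(S)\ge7/16$. In both cases
\[
r(S)\le(1+\eps/2)\,t\le(1-\eps/4)\,r^k .
\]
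Thus the iteration stops too early only if all runs in some step fail.

Positive finite ratios lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$, so there are at most $M=N^{O(1)}/\eps$ steps. With $4^K\lceil\ln(3M)\rceil$ runs per step, the total failure probability is at most $1/3$, and the time is \eqref{eq:time}. Each round of Algorithm \ref{alg} chooses among $N^{O(1)}$ possibilities. Trying all of them gives the deterministic statement.
\end{proof}

The same subroutine gives a bicriteria scheme for bisection, and for cuts of any prescribed volume, in all four settings of Theorem \ref{thm:intro}.

\begin{corollary}
Suppose that the structure graph has no $K_h$ minor. Let $b$ and $c>0$ be given such that some set has $\mu(S)=b$ and $f(S)\le c$. A set with $f(S)\le(1+\eps)c$ and $|\mu(S)-b|\le\eps$ can be found, with probability at least $2/3$, in time $2^{h^{O(1)}/\eps^8}N^{O(1)}$.
\end{corollary}

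\begin{proof}
Run Algorithm \ref{alg} $2\cdot4^K$ times on $\eps f/(2c)$ with $\delta=\eps^2/6$. A successful run returns a set with $\eps f(S)/(2c)+|\mu(S)-b|\le\eps/2+\eps^2/2$, which implies both bounds.
\end{proof}

\subsection{Relaxation and Rounding}\label{sec:round}

The algorithm maintains a set $I$ of vertices pinned inside the cut and a set $O$ pinned outside. Define
\[
\cL=\{S: I\subseteq S\subseteq V\setminus O\},\qquad
L_\lambda(S)=f(S)+\lambda(\mu(S)-b),\qquad
\psi(\lambda)=\min_{S\in\cL}L_\lambda(S).
\]
In each round, let $\lambda$ maximize the concave function $\psi$ on $[-1,1]$. This is the dual of the convex relaxation of \eqref{eq:sub} given by the Lov\'asz extension of $f$. It is a linear program whose separation problem is submodular minimization, so it is solvable in polynomial time.

Let $T^-\subseteq T^+$ be the smallest and largest minimizers of $L_\lambda$ on $\cL$. Put $W=T^+\setminus T^-$, and define the excess
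\[
R(U)=L_\lambda(T^-\cup U)-\psi(\lambda),\qquad U\subseteq W.
\]
It is the sum of the terms $F_e(T^-\cup U)-F_e(T^-)$ and of one-variable terms. It is nonnegative and vanishes at $\emptyset$ and $W$. Lemma \ref{lem:digraph} thus gives a \emph{residual digraph} on $W$, with capacities $\kappa$.

For $C\subseteq W$, let $D_C$ be the residual digraph induced on $C$, with an arc $g^+\to g^-$ of infinite capacity added for every gate contained in $C$. Then $D_C$ lies over $H$, and no added arc leaves a closed set. Let $\pi_C$ be $\mu$ conditioned on $C$.

\begin{algorithm}[ht]
\caption{Pinned iteration for \eqref{eq:sub}}\label{alg}
\begin{algorithmic}[1]
\STATE $I\gets\emptyset$, $O\gets\emptyset$
\FOR{at most $K$ rounds, as long as $I\cap O=\emptyset$}
\STATE compute $\lambda$, $T^-$, $T^+$ and the residual digraph on $W$
\STATE\label{ln:exact} if $\mu(T^-)\ge b$, return $T^-$; if $\mu(T^+)\le b$, return $T^+$
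\STATE $Y\gets\emptyset$, $C\gets W$
\WHILE{$\mu(C)>\delta$ and Lemma \ref{lem:flow}, applied to $D_C,\pi_C,\tau$, gives a set $U$}
\STATE if $\mu(T^-\cup Y\cup U)\le b$, move $U$ from $C$ to $Y$; otherwise $C\gets U$
\ENDWHILE
\STATE\label{ln:round} if $\mu(C)\le\delta$, return $T^-\cup Y$
\STATE\label{ln:draw} draw $Q\subseteq C$ from the $\tau$-flow in $D_C$, as in Section \ref{sec:seg}
\STATE toss a fair coin: either $I\gets I\cup Q$, or $O\gets O\cup Q\cup\{g^+:g^-\in Q\}$
\ENDFOR
\STATE return $\emptyset$
\end{algorithmic}
\end{algorithm}

For the analysis, fix a closed minimizer $S^*$ of $\Phi$. Comparison with $\emptyset$ and $V$ gives
\begin{equation}\label{eq:half}
f(S^*)\le\Phi(S^*)\le\tfrac12 .
\end{equation}
Call the state \emph{correct} if $S^*\in\cL$. In a correct state,
\begin{equation}\label{eq:lower}
0\le\psi(0)\le\psi(\lambda)\le L_\lambda(S^*)\le\Phi(S^*).
\end{equation}

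\begin{lemma}\label{lem:round}
In a correct state, a set returned in line \ref{ln:exact} minimizes $\Phi$, and a set returned in line \ref{ln:round} satisfies \eqref{eq:guar}.
\end{lemma}

\begin{proof}
The right derivative of $\psi$ at $\lambda$ is $\mu(T^-)-b$. If it is positive, then $\lambda=1$. Hence $\mu(T^-)\ge b$ implies $\Phi(T^-)=L_\lambda(T^-)=\psi(\lambda)\le\Phi(S^*)$. The case $\mu(T^+)\le b$ follows in the same way from the left derivative.

The inner loop preserves $\mu(T^-\cup Y)\le b\le\mu(T^-\cup Y\cup C)$. By \eqref{eq:sparse}, each $U$ is a nonempty proper subset of $C$, so the loop has at most $n$ steps. Since $\Gamma\tau=\delta^2$ and $\mu(C)>\delta$, the capacity from $U$ to $C\setminus U$ is at most $\delta\min\{\mu(U),\mu(C\setminus U)\}$. Charge it to the part that leaves $C$. The total over all steps is at most $\delta$.

Consider an arc $u\to v$ leaving the final set $Y$, and the first step at which one of its ends leaves $C$. If $U$ is moved to $Y$ in this step, then $v\notin U$, so $u\in U$. If $C\setminus U$ is discarded, then $u\in U$, so $v\in C\setminus U$. In both cases the arc was charged. Therefore $R(Y)\le\kappa^+(Y)\le\delta$.

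The output $S=T^-\cup Y$ has $|\mu(S)-b|\le\mu(C)\le\delta$. Thus
\[
\Phi(S)\le L_\lambda(S)+2\delta=\psi(\lambda)+R(Y)+2\delta\le\Phi(S^*)+3\delta .\qedhere
\]
\end{proof}

Although $R$ is defined only between $T^-$ and $T^+$, it constrains every set in $\cL$.

\begin{lemma}\label{lem:uncross}
For $S\in\cL$ and $U=S\cap W$,
\[
R(U)\le L_\lambda(S)-L_\lambda(S\cap T^-)\qquad\text{and}\qquad
R(U)\le L_\lambda(S)-L_\lambda(S\cup T^+).
\]
In particular, $R(S^*\cap W)\le\frac12$ in a correct state.
\end{lemma}

\begin{proof}
By submodularity, taking the union or intersection of a set in $\cL$ with a minimizer does not increase $L_\lambda$. Since $T^-\cup U=(S\cup T^-)\cap T^+$, we get
\[
R(U)\le L_\lambda(S\cup T^-)-L_\lambda(T^-)\le L_\lambda(S)-L_\lambda(S\cap T^-).
\]
Since also $T^-\cup U=(S\cap T^+)\cup T^-$, we get
\[
R(U)\le L_\lambda(S\cap T^+)-L_\lambda(T^+)\le L_\lambda(S)-L_\lambda(S\cup T^+).
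\]
Finally, $R(S^*\cap W)\le L_\lambda(S^*)-\psi(\lambda)\le\frac12$ by \eqref{eq:half} and \eqref{eq:lower}.
\end{proof}

\subsection{Segment Selection}\label{sec:seg}

In line \ref{ln:draw} we have $\mu(C)>\delta$ and a $\tau$-flow $P$ for $\pi_C$ in $D_C$. We want a set that meets much of the flow but is unlikely to be split by $S^*$.

If some vertex $v$ has $\Pr[v\in P]\ge\beta$, take $Q=\{v\}$. Otherwise, for a set $X$ of nodes, put $p(X)=\Pr[\hat P\cap X\ne\emptyset]$. Cut each path in the support of the flow into consecutive vertex-disjoint \emph{segments}, ending a segment as soon as its image has $p\ge\beta$. Discard an unfinished last piece. Choose one of all these segments, with probability proportional to the probability of its path. Let $Q$ consist of the vertices of $C$ whose images lie in the image of that segment. Without gates, $Q$ is just the segment.

\begin{lemma}\label{lem:seg}
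The set $Q$ is well defined, and every possible $Q$ satisfies $\Pr[P\cap Q\ne\emptyset]\ge\beta$. In a correct state, with probability at least $1/2$, either $Q\subseteq S^*$ or $Q\cap S^*=\emptyset$.
\end{lemma}

\begin{proof}
The case $Q=\{v\}$ is immediate. In the other case every node has $p<2\beta$, since at most two vertices map to it. The function $p$ is subadditive, so the image of a segment has $p<3\beta$. If $s(P)$ is the number of segments of $P$, then $p(\hat P)\le3\beta s(P)+\beta$. Lemma \ref{lem:cross} gives
\begin{equation}\label{eq:many}
\E\,s(P)\ge\frac{2h^{-4}-\beta}{3\beta}\ge\frac1{2\beta h^4}=\frac{8h^2}{\tau}.
\end{equation}
So segments exist, and the bound on $\Pr[P\cap Q\neq\emptyset]$ holds by construction.

The set $S^*$ can split $Q$ in only two ways. The segment may contain an arc with exactly one end in $S^*$. Or it may contain a vertex of a gate that lies in $C$ and is split by $S^*$.

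Since $S^*$ is closed, \eqref{eq:compare} and Lemma \ref{lem:uncross} bound the expected number of arcs of $P$ leaving $S^*$ by $h^2/(2\tau)$. A path enters a set at most once more than it leaves it. The expected number of arcs of the first kind is therefore at most $h^2/\tau+1$.

For a gate contained in $C$, \eqref{eq:gate} gives
\[
R(\{g^-\})\le w_g,\qquad R(W\setminus\{g^+\})\le w_g+\mu(\{g^+\}).
\]
A path that visits $g^-$ must leave it, because $\mu(\{g^-\})=0$. A path that visits $g^+$ starts there or enters it. By \eqref{eq:compare}, the expected number of visits to the gate is at most
\[
\frac{h^2}{\tau}\bigl(2w_g+\mu(\{g^+\})\bigr)+\pi_C(\{g^+\}).
\]
The closed set $S^*$ pays $w_g$ for each gate that it splits. These weights sum to at most $\frac12$ by \eqref{eq:half}. Hence the expected number of visits to split gates is at most $2h^2/\tau+1$.

In total, the expected number of segments of $P$ that give a split set $Q$ is at most $3h^2/\tau+2\le4h^2/\tau$. This is at most half of \eqref{eq:many}.
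\end{proof}

\subsection{Global Convergence}

A pin need not raise the lower bound $\psi(\lambda)$. We measure progress instead at two multipliers outside $[-1,1]$, by the potential
\[
\Psi=\psi(2)+\psi(-2).
\]

\begin{lemma}[Strict ascent]\label{lem:ascent}
Every pin that leaves $I$ and $O$ disjoint increases $\Psi$ by at least $\gamma$.
\end{lemma}

\begin{proof}
Let $\cL'\subseteq\cL$ and $\psi'\ge\psi$ describe the state after the pin. The set $O$ contains $g^+$ whenever it contains $g^-$. Closing a set therefore keeps it in $\cL'$, so $\psi'(2)$ and $\psi'(-2)$ are attained by closed sets.

Suppose that $Q$ is pinned inside. Let $S$ be a closed set attaining $\psi'(2)$, and put $U=S\cap W\supseteq Q$. Since $S\cap T^-\in\cL$, Lemma \ref{lem:uncross} gives
\begin{align*}
\psi'(2)-\psi(2)&\ge L_2(S)-L_2(S\cap T^-)\\
&=L_\lambda(S)-L_\lambda(S\cap T^-)+(2-\lambda)\,\mu(S\setminus T^-)\ \ge\ R(U)+\mu(U).
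\end{align*}
A flow path that meets $Q$ either ends in $U$ or uses an arc leaving $U$. No arc of infinite capacity leaves $U$. By Lemma \ref{lem:seg} and \eqref{eq:compare},
\[
\beta\le\frac{\mu(U)}{\delta}+\frac{\kappa^+(U)}{\tau}\le\frac{h^2}{\tau}\bigl(R(U)+\mu(U)\bigr).
\]
Hence $\psi'(2)-\psi(2)\ge\beta\tau/h^2=\gamma$.

Suppose that $Q$ is pinned outside. Let $S$ be a closed set attaining $\psi'(-2)$, so that $U=S\cap W$ is disjoint from $Q$. Then
\begin{align*}
\psi'(-2)-\psi(-2)&\ge L_{-2}(S)-L_{-2}(S\cup T^+)\\
&=L_\lambda(S)-L_\lambda(S\cup T^+)+(2+\lambda)\,\mu(T^+\setminus S)\ \ge\ R(U)+\mu(W\setminus U).
\end{align*}
A flow path that meets $Q$ either starts outside $U$ or uses an arc leaving $U$. As before, $\beta\le(h^2/\tau)(R(U)+\mu(W\setminus U))$, and so $\psi'(-2)-\psi(-2)\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Each round takes polynomial time by the constructions above. The initial state is correct. From a correct state, Lemma \ref{lem:seg} and the fair coin put all of $Q$ on the same side as in $S^*$ with probability at least $1/4$. Any additional vertices $g^+$ pinned outside are then outside $S^*$, because $S^*$ is closed. So with probability at least $4^{-K}$, every state reached is correct.

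Initially $\Psi\ge-2b-2(1-b)=-2$, since $f\ge0$. In every correct state,
\[
\Psi\le L_2(S^*)+L_{-2}(S^*)=2f(S^*)\le1 .
\]
As $K\gamma>3$, Lemma \ref{lem:ascent} shows that $K$ correct pins are impossible. On the event above, the algorithm therefore returns in line \ref{ln:exact} or line \ref{ln:round} from a correct state. Lemma \ref{lem:round} completes the proof.
\end{proof}

\section{Conclusion and Outlook}\label{sec:end}

When a minor is excluded, Dinkelbach's iteration for conductance can be carried out to any fixed accuracy in polynomial time. Arc directions, general submodular terms, large hyperarcs and vertex costs are handled by one algorithm. The excluded minor is used only to bound the supports and in Lemmas \ref{lem:flow} and \ref{lem:cross}.

The result is theoretical. We have not optimized the constants in \eqref{eq:par}, which are far too large for computation, and we report no experiments. We leave open whether the dependence on $1/\eps$ can be made polynomial, and whether the time bound \eqref{eq:time} can be achieved deterministically.

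\appendix
\section{Proof of Lemma \ref{lem:flow}}\label{app}

Let $D$ lie over $H$, and set
\[
\rho=\frac1{10},\qquad q=8h^2,\qquad \eta=\frac1{4hq^2},\qquad \Gamma=\frac{40}{\eta^4}.
\]
Below, probabilities and expectations refer to independent vertices $u,v$ with law $\pi$.

\paragraph{Duality}
If some vertex in the support of $\pi$ cannot reach another, the set reachable from it satisfies \eqref{eq:sparse}. Otherwise, solve the linear program for routing $\tau\pi(u)\pi(v)$ units from $u$ to $v$ for all pairs. If it is feasible, path decomposition gives the $\tau$-flow. If not, duality gives arc lengths $\ell\ge0$, zero on the arcs of infinite capacity, with
\[
\sum_a\kappa_a\ell_a<\tau,\qquad \E\,\dist(u,v)=1,
\]
where $\infty\cdot0=0$. It suffices to find a vertex set $Y$ with
\begin{equation}\label{eq:goal}
\pi(Y)\cdot\max\{\E\,\dist(Y,v),\ \E\,\dist(v,Y)\}\ge1/\Gamma .
\end{equation}
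Indeed, the sets $U_t=\{v:\dist(Y,v)\le t\}$ satisfy
\[
\int_0^\infty\kappa^+(U_t)\,dt<\tau,\qquad
\int_0^\infty\min\{\pi(U_t),1-\pi(U_t)\}\,dt\ge\pi(Y)\,\E\,\dist(Y,v).
\]
The sets $\{v:\dist(v,Y)>t\}$ satisfy the same bounds with $\dist(v,Y)$. So one of these sets satisfies \eqref{eq:sparse}.

For a vertex $x$, put $N^+(x)=\{v:\dist(x,v)\le2\rho\}$ and $N^-(x)=\{v:\dist(v,x)\le2\rho\}$.

\paragraph{Many Close Pairs}
Suppose that $\Pr[\dist(u,v)\le2\rho]\ge\eta^2$, and put $\theta=\eta^2/2$. The sets $M^\pm=\{x:\pi(N^\pm(x))\ge\theta\}$ both have measure at least $\theta$. If $\dist(M^-,M^+)>\rho$, then $Y=M^-$ satisfies \eqref{eq:goal}, since $\theta^2\rho=1/\Gamma$.

Otherwise, choose $x\in M^-$ and $y\in M^+$ with $\dist(x,y)\le\rho$. For all $u,v$,
\[
\dist(u,v)\le\dist(u,N^-(x))+5\rho+\dist(N^+(y),v).
\]
One of the two distances on the right has expectation at least $1/4$. Hence $N^-(x)$ or $N^+(y)$ satisfies \eqref{eq:goal}.

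\paragraph{Few Close Pairs}
From now on, suppose that $\Pr[\dist(u,v)\le2\rho]<\eta^2$. Call $x$ \emph{light} if both $N^+(x)$ and $N^-(x)$ have measure at most $\eta$. By Markov's inequality, the set $Z_0$ of the other vertices has measure at most $2\eta$.

A \emph{route} is a directed walk of length at most $\rho$ with both ends light; a single light vertex is a route. A vertex set \emph{covers} a set of nodes if it contains an end of every route whose image meets those nodes.

If $P$ is a route from $x$ to $y$, then $N^+(x)\cup N^-(y)$ covers $\hat P$. To see this, let $P'$ be a route whose image meets $\hat P$. There are vertices on $P$ and $P'$ with the same image, and one is at distance zero from the other. So either $P'$ ends in $N^+(x)$ or it starts in $N^-(y)$. Thus the image of a route has a cover of measure at most $2\eta$. So does any single node: use a route through it, or the empty set if there is none.

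Give each set of nodes the measure of its preimage, again denoted $\pi$. We maintain node sets $X,B_1,\dots,B_k$ and vertex sets $Z_1,\dots,Z_k$ with these properties:
\begin{enumerate}
\item[(a)] The sets $B_i$ are connected, pairwise disjoint, pairwise adjacent and disjoint from $X$. They contain all neighbors of $X$ outside $X$.
\item[(b)] Each $Z_i$ has measure at most $1/q$. It contains an end of every route whose image starts in $X$ and first leaves $X$ at a node of $B_i$.
\end{enumerate}
By (a), always $k<h$. Both properties survive replacing $X$ by a union of components of $H[X]$. They also survive dropping a set $B_i$ that has no neighbor in $X$. Start with $X=V(H)$ and $k=0$. Each step will begin with $\pi(X)\ge1/(2h)$. Put $\alpha=1/(4h)$.

\paragraph{Stopping}
Suppose that every component of $H[X]$ has measure at most $1-\alpha$. Replace $X$ by a union of components with measure in $[\alpha,1-\alpha]$. One can take a component of measure at least $\alpha$ if there is one, and otherwise add components until the measure reaches $\alpha$.

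The set $Z=Z_0\cup\dots\cup Z_k$ has measure at most $h/q=1/(8h)$. Let $Y$ and $Y'$ be the vertices outside $Z$ whose images lie inside and outside $X$, respectively. Both sets have measure at least $1/(8h)$. A walk of length at most $\rho$ from $Y$ to $Y'$ would be a route, and by (a) and (b) it would have an end in $Z$. Hence $\dist(Y,Y')>\rho$, and $Y$ satisfies \eqref{eq:goal} because $\rho/(8h)^2\ge1/\Gamma$.

\paragraph{Advancing}
Otherwise, replace $X$ by its component of measure greater than $1-\alpha$, and drop the sets $B_i$ not adjacent to it. A \emph{link} is a subset of $X$ that is either the pair of ends of an edge of $H$ or the image of a subwalk of a route. Every link is connected and has a cover of measure at most $4\eta$.

For $x\in X$, let $t_i(x)$ be the least number of links in a chain, with consecutive links intersecting, that joins $x$ to a node of $X$ adjacent to $B_i$. Such nodes have $t_i=0$. The function $t_i$ is finite and varies by at most one on each link.

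Shortest chains can be computed in polynomial time. Two distinct nonadjacent nodes share a link exactly when they have preimages $u,v$, in some order, with
\[
\dist(\Lambda,u)+\dist_X(u,v)+\dist(v,\Lambda)\le\rho .
\]
Here $\Lambda$ is the set of light vertices, and $\dist_X$ is distance within the preimage of $X$.

\emph{Case 1: some $x\in X$ has $t_i(x)\le q$ for all $i$.} This includes the case $k=0$. Let $B_{k+1}$ be the union of $\{x\}$ and a shortest chain for each $i$. It is connected and adjacent to every $B_i$. It has a cover $Z_{k+1}$ of measure at most $4\eta(kq+1)\le1/q$. Remove $B_{k+1}$ from $X$. Properties (a) and (b) hold.

Every light vertex with image in $B_{k+1}$ is a route and so belongs to $Z_{k+1}$. Therefore $\pi(B_{k+1})\le2\eta+1/q\le2/q$, and the new $X$ has measure at least $1-\alpha-2/q\ge1/2$.

\emph{Case 2: there is no such $x$.} For some $i$, the set $\{t_i>q\}$ has measure at least $(1-\alpha)/h\ge1/(2h)$. Choose $j\in\{1,\dots,q\}$ such that $\{t_i=j\}$ has measure at most $1/q$. Move $\{t_i<j\}$ from $X$ to $B_i$, and replace $Z_i$ by the preimage of $\{t_i=j\}$. The new $X$ contains $\{t_i>q\}$. The new $B_i$ is connected, because a shortest chain to $x$ contains only nodes with $t_i\le t_i(x)$. So (a) holds.

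To check (b) for $i$, take a route whose image starts in the new $X$ and first leaves it at a node $z$ of the new $B_i$. The preceding node has $t_i\ge j\ge1$, so it is not adjacent to the old $B_i$. Thus $z$ lies in the old $X$, with $t_i(z)<j$. The image of the route up to $z$ is a link. Its first node therefore has $t_i=j$, and the route starts in $Z_i$. For the other indices, shrinking $X$ only reduces the family of routes in (b).

In both cases $X$ shrinks strictly and keeps measure at least $1/(2h)$. The process therefore reaches the stopping case after at most $|V(H)|$ steps. \qed

\end{document}
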